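# Trading States for Weights: Neural Nets That Simulate Finite Automata in Unrestricted Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A net of $K$ threshold neurons keeps information in its firing pattern, which has $K$ bits, and in its weights, which amount to about $K^3$ bits. We show that these two memories compete, and we determine the rate of exchange when neither the weights nor the time spent on an input letter are restricted. Up to $O(\log^2 K)$ neurons, a net that is holding $s$ arbitrary bits can use $K^2(K-s)$ bits of its weights, and no more. The construction that attains this is exponentially slow in $K-s$. With polynomial slowdown, it suffices to double the number of neurons beyond the first $s$. It follows that, in unrestricted time, the number of neurons needed by each individual automaton is within a constant factor of the least value of (work space) + (length of description)$^{1/3}$. For several natural classes we obtain the constant as well.

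Key Words and Phrases: Finite automata, Mealy machines, neural nets, memory capacity

## 1. *Introduction*

Every finite automaton with $m$ states can be built from $O(m)$ McCulloch–Pitts neurons (see Minsky [13]), and if its states are distinguishable it needs at least $\log m$ of them. All logarithms in this paper are binary. Alon, Dewdney, and Ott [2] observed that there are only about $2^{K^3}$ different nets with $K$ neurons, so that some automata need roughly $(m\log m)^{1/3}$ neurons. They also presented a construction with $O(m^{3/4})$ neurons. Indyk [12] and Horne and Hush [11] improved this to $O(m^{1/2})$. They proved matching lower bounds under additional assumptions: polynomially bounded weights in [12], and a state held in $\lceil\log m\rceil$ neurons in [11].

These results concern automata without structure. The paper [2] ends by asking which interesting classes of automata have small nets. An interesting automaton, such as a shift register or a computer, has a very large number of states and a comparatively short description. If it has $2^s$ states and is a typical member of a class of $2^p$ essentially different automata, the known arguments give two unrelated conditions, roughly

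$$K\ge s\qquad\text{and}\qquad K^3\ge p. \tag{1.1}$$

The first measures the firing pattern and the second measures the weights. One might expect that a net can use both resources in full. It cannot. The correct condition is the single inequality

$$K^2(K-s)\ \ge\ p. \tag{1.2}$$

In words, each of the $K^2$ connections is worth as many bits as the net has neurons to spare.

The cubic count of nets is itself known to be sharp; see Abu-Mostafa and St. Jacques [1], Zuev [17], Baldi and Vershynin [3], and a recent refinement by Xie [16]. Such counts do not say that a net can retrieve the information in its own weights, still less that it can do so while most of its neurons are occupied. It is also known that nets of polynomial size correspond to polynomial space with polynomial advice (see Šíma and Orponen [15]). That correspondence leaves the exponent open.

Precise definitions are in Sections 3 and 4. As in [2], the automata are Mealy machines with binary input and output, and neurons are called *cells*. Weights are arbitrary real numbers. A net signals when it has finished with an input letter, and it may take any number of steps to do so. This convention makes lower bounds stronger and upper bounds weaker: our constructions, unlike those of [2, 11, 12], do not take constant time per letter. We write $K(M)$ for the least number of cells in a net that implements $M$.

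We compare nets with *programs*. A program is a fixed Turing machine with a read-only *table* of $p$ bits, a rewritable *store* of $s$ bits, and a scratch tape of length about $\log^2(p+s)$. For $p\ge1$ and $s\ge0$, let $\kappa=\kappa(p,s)$ be the real number greater than $s$ with

$$\kappa^2(\kappa-s)=p. \tag{1.3}$$

Constants in $O(\cdot)$ may depend on the program, but not on its table.

**THEOREM 1.1.** *If a program implements $M$ with a table of $p$ bits and a store of $s$ bits, then*

$$K(M)\le\kappa+O(\log^2\kappa). \tag{1.4}$$

*The net takes at most $2^{\kappa-s+O(\log^2\kappa)}$ steps for each step of the program. There is also a net that takes only $\kappa^{O(1)}$ steps for each step of the program, and whose number of cells is at most*

$$s+\min\{2,(\kappa/s)^2\}\,(\kappa-s)+O(\log^2\kappa). \tag{1.5}$$

**THEOREM 1.2.** *There is a program that, for all $p\ge1$ and $s\ge 0$, implements a machine $R(D,s)$ with each table $D\in\{0,1\}^p$ and a store of $s$ bits, such that all but a fraction $2^{-\kappa^2}$ of the tables satisfy*

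$$K(R(D,s))>\kappa-3\log\kappa-16. \tag{1.6}$$

For example, let $p=s^{2+\varepsilon}$ with $0<\varepsilon<1$. Then (1.1) asks for no cells beyond the first $s$. The true number of additional cells is $(1+o(1))s^\varepsilon$, and it is attained with polynomial slowdown.

A single set of weights can serve all values of $s$ at once. Whenever such a net releases part of its working memory, more of its table becomes readable.

**THEOREM 1.3.** *Suppose that $M$ is implemented by a program with a table of $K^3$ bits and a store whose length $s$ varies between $0$ and $K$ during the computation. Suppose that at each moment the program reads only among the first $K^2(K-s)$ bits of the table. Then $K(M)\le K+O(\sqrt K)$.*

The next result answers the closing question of [2], in unrestricted time and up to a constant factor, for every automaton.

**THEOREM 1.4.** *There is a program $\Pi_0$ with the following property. Let $\kappa(M)$ be the least value of $\kappa(p,s)$ over all implementations of $M$ by $\Pi_0$. Then, for every Mealy machine $M$,*

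$$K(M)-O(\log^2K(M))\ \le\ \kappa(M)\ \le\ 2.21\,K(M)+O(1). \tag{1.7}$$

*The first inequality holds for every program in place of $\Pi_0$.*

For particular classes the constant factor disappears. Let $K(m,s)$ be the largest value of $K(M)$ over machines that consist of an $m$-state control and a tape of $s\ge1$ bits.

**THEOREM 1.5.** *As $m\to\infty$, uniformly in $s$,*

$$K(m,s)-s=(1+o(1))\big(\kappa(m\log m,s)-s\big)+O(\log^2(m+s)). \tag{1.8}$$

For short tapes this is the counting bound of [2]. The theorem shows how that bound must be corrected as the tape grows.

**THEOREM 1.6.** *Fix $d$, and let $p=\sum_{i\le d}\binom ni$. All but a vanishing fraction of the $n$-bit shift registers with feedback of degree at most $d$ satisfy $K(M)=\kappa(p,n)+O(\log^2n)$. For $d=3$ this is*

$$\alpha n+O(\log^2n),\qquad\text{where }\alpha^2(\alpha-1)=\tfrac16,\quad\alpha=1.130\ldots \tag{1.9}$$

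Section 2 explains the idea of the lower bound. Section 3 defines programs and the three classes of machines. Section 4 proves Theorem 1.2, and derives Theorems 1.4–1.6 from Theorem 1.1. Section 5 contains the constructions that prove Theorems 1.1 and 1.3.

## 2. *The Lower Bound*

The argument of [2] counts two nets as different if they differ in a single transition. For a machine that remembers $s$ bits, this is wasteful. A net for such a machine must do its work in $2^s$ disjoint sets of firing patterns, one for each content of the memory. If fewer than $2^s$ transitions of the net are changed, one of these sets is untouched, and the machine can still be recognized there.

It is therefore enough to count nets approximately, with an error of about $2^s$ transitions out of $2^K$. To this accuracy, a net is determined by its action on about $2^{K-s}$ random firing patterns. On so few points a cell has only about $2^{K(K-s)}$ possible behaviors. Multiplying over the $K$ cells gives (1.2).

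We record the properties of $\kappa$ that will be used. The function $x^2(x-s)$ increases for $x\ge s$, so substitution in (1.3) gives

$$\max\{s,p^{1/3}\}\le\kappa(p,s)\le s+p^{1/3}. \tag{2.1}$$

In the same way, $\kappa$ increases in both arguments, and for $\delta\ge0$ and $\lambda\ge1$,

$$\kappa(p,s+\delta)\le\kappa(p,s)+\delta,\qquad \kappa(\lambda p,s)-s\le\lambda\,(\kappa(p,s)-s). \tag{2.2}$$

## 3. *Mealy Machines and Programs*

A Mealy machine has a finite set of states and maps $f_0,f_1,g_0,g_1$. In state $q$, on the input letter $I\in\{0,1\}$, it produces the output $g_I(q)\in\{0,1\}$ and enters the state $f_I(q)$. Two states are *equivalent* if they produce the same outputs on every input word. We always identify equivalent states of a machine.

*Definition 3.1.* A *program* is a deterministic Turing machine with three memories:

- a read-only table of $p$ bits;
- a store of $s$ bits;
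- a scratch tape of $\lceil\log^2(p+s+2)\rceil$ squares over a finite alphabet.

A bit of the table or the store is reached by writing its address on the scratch tape. The program may inspect the current input letter. It also has an instruction that emits an output bit, after which the next letter is supplied. Its finite control and its alphabet do not depend on $p$ or $s$.

The program *implements* $M$ with a given table if for each state $q$ of $M$ it has a configuration from which it produces, on every input word, the same outputs as $q$. In Theorem 1.3, the current length of the store is kept on the scratch tape, and bits are erased when they are released.

In [2], two machines are called divergent if no state of one behaves like a state of the other. We need a form of this notion that survives the loss of many states. A word *avoids* a set $B$ of states from $q$ if the machine, started in $q$, enters no state of $B$ while reading the word.

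*Definition 3.2.* Let $\sigma\ge1$. A class of at least two machines is *$\sigma$-divergent* if we can choose a state $q(M,B)$, for each member $M$ and each set $B$ of fewer than $\sigma$ states of $M$, so that the following holds. For any two such pairs $(M,B)$ and $(M',B')$ with $M\ne M'$, there is a word that

(i) avoids $B$ from $q(M,B)$ and avoids $B'$ from $q(M',B')$, and

(ii) produces different outputs from these two states.

Each member of such a class has at least $\sigma$ states. Otherwise $B$ could contain all its states, and only the empty word would avoid $B$.

Our first class illustrates the definition. The *lookup machine* $R(D,s)$, where $D\in\{0,1\}^p$, holds a word $\tau\in\{0,1\}^s$ that never changes. It divides its input into blocks of $\lceil\log(p+s+1)\rceil$ letters. At the end of a block with binary value $k$, where $1\le k\le p+s$, it outputs the $k$th bit of $\tau D$. All other outputs are $0$. A state consists of $\tau$ and the part of the current block read so far. One program implements all these machines, with table $D$ and store $\tau$.

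**LEMMA 3.1.** *The $2^p$ machines $R(D,s)$ form a $2^s$-divergent class.*

PROOF. The behavior of a state determines $\tau D$. Indeed, either all outputs are always zero, or the times at which a one can occur reveal the ends of the blocks. So states with different $\tau$ are inequivalent.

Given $B$, choose a word $\tau$ that occurs in no state of $B$, and let $q(M,B)$ consist of $\tau$ and an empty block. Every word avoids $B$ from this state. Two different tables are distinguished by a single block. □

A *tape machine* has a circular tape of $s\ge1$ bits with one marked square, a head, and a control. The control is an $m$-state Mealy machine with binary input, whose outputs are instructions from the following list: move the head, write $0$ or $1$, read the scanned bit, test for the mark, emit $0$ or $1$. Each instruction returns a bit, which is the next input of the control. Moving and writing return $0$, and emitting returns the next external letter. We require that from every configuration the control eventually emits. The whole device is then a Mealy machine.

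**LEMMA 3.2.** *One program implements every tape machine, with a store of $s$ bits and a table of $m\log m+O(m)$ bits. For $m\ge7$, there is a $\sigma$-divergent class of $(m-5)^{m-5}$ tape machines, where $\sigma=\max\{1,2^s/(m+s)\}$.*

PROOF. The store holds the tape, and the scratch tape holds the head position and the state of the control. Consider the graph of the map $f_0$ of the control. Delete one arc from each cycle and mark the head of that arc. What remains is a rooted forest. Number the states in depth-first order, and record the forest by $2m$ parentheses and the marks by $m$ bits.

The state $f_0(q)$ is the parent of $q$ or, if $q$ is a root, the marked vertex of its tree. It can be found by counting parentheses. The map $f_1$ and the instructions are listed explicitly, in $m\log m+O(m)$ bits.

For the second assertion, let $m'=m-5$. On input $0$, a state $k<m'$ emits $0$ and goes to $k+1$. On input $0$, state $m'$ emits $1$ and calls a routine with five further states. The routine emits the tape contents up to the mark, then emits $0$, and returns to state $1$. On input $1$, a state $k\le m'$ emits $0$ and goes to an arbitrary state $f_1(k)\le m'$. The tape contents $\tau$ never change.

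On an input of zeros, the output eventually repeats the word $0^{m'-1}1\tau0$. Hence a class of equivalent states involves at most $m+s$ different words $\tau$. Given $B$, we can therefore start in state $1$, with the head on the mark, and with a tape that does not occur in $B$. Every word then avoids $B$. The position of the first one in the response to $0^{k-1}10^{m'}$ determines $f_1(k)$. □

In the last class, the contents of the memory change at every step. Let $f$ be a multilinear polynomial in $n$ variables over $GF(2)$. The *shift register with feedback $f$* has the states $\tau\in\{0,1\}^n$. On input $I$ it outputs $\tau_1$ and enters

$$(\tau_2,\ldots,\tau_n,\ I+f(\tau)). \tag{3.1}$$

Its states are inequivalent, since the next $n$ outputs spell out $\tau$. For fixed $d$, one program implements all registers with $\deg f\le d$. It uses a store of $n$ bits, and its table lists the $p=\sum_{i\le d}\binom ni$ coefficients.

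**LEMMA 3.3.** *For fixed $d$ and large $n$, these $2^p$ registers form a $\sigma$-divergent class with $\sigma=2^{n-d}/(4n+2)$.*

PROOF. Take a uniformly random input word of length $T=2n+1$. If the initial state is uniform, so is every later state. By averaging, we can choose $q(M,B)$ so that the word fails to avoid $B$ with probability at most

$$T|B|2^{-n}<2^{-d-1}. \tag{3.2}$$

Now let $M$ and $M'$ have feedbacks $f\ne f'$, and start them in their chosen states. After $n$ letters the state of $M$ is uniform. A nonzero multilinear polynomial of degree at most $d$ is nonzero on at least a fraction $2^{-d}$ of the cube. So with probability at least $2^{-d}$, the feedbacks differ at that state.

In that event the two registers are in different states after $n$ letters or after $n+1$ letters, and their outputs differ within $T$ letters. By (3.2), some such word avoids both $B$ and $B'$. □

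## 4. *Threshold Machines*

A threshold machine, or *net*, has cells $1,\ldots,K$ and an input line $x_0$. Its firing pattern $(x_1,\ldots,x_K)\in\{0,1\}^K$ changes by the rule

$$x_j(t+1)=1\quad\text{if and only if}\quad\sum_{i=0}^Kw_{i,j}\,x_i(t)\ge\theta_j. \tag{4.1}$$

Cell $1$ is the *output cell* and cell $2$ is the *ready cell*. A pattern is *ready* if $x_2=1$. The net starts in a ready pattern. A letter is put on the input line and kept there until the next time the pattern is ready. At that time the output is taken from cell $1$, and the next letter is put on the line. A net that spends a constant number of steps on each letter can be given a ready cell at the cost of a constant number of cells.

The net *implements* $M$ if each state $q$ of $M$ is *represented* by a ready pattern, meaning that the pattern produces the same outputs as $q$ on every word. No assumption is made about how states are encoded.

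A *transition* is one of the $2^{K+1}$ pairs of a pattern and an input bit. Two nets *differ* on a transition if (4.1) gives them different next patterns. We identify nets that differ on no transition.

By Harding's bound [10], a threshold function of $K+1$ variables can label $T$ given points in at most

$$2\sum_{i=0}^{K+1}\binom{T-1}{i}\le2T^{K+1} \tag{4.2}$$

ways. Taking $T=2^{K+1}$ shows, as in [2], that there are at most $2^{(K+1)^3}$ nets. The next lemma uses Dudley's sampling argument [8].

**LEMMA 4.1.** *Let $1\le\sigma\le2^K$. There is a family $\mathcal F$ of $K$-cell nets such that every $K$-cell net differs from some member of $\mathcal F$ on fewer than $\sigma$ transitions, and*

$$\log|\mathcal F|\le K^2(K-\log\sigma+3\log K+14). \tag{4.3}$$

PROOF. Let $\mathcal F$ be a maximal family in which any two nets differ on at least $\sigma$ transitions. Maximality gives the first assertion.

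Choose $T=\lceil(K+1)^32^{K+2}/\sigma\rceil$ transitions independently and uniformly. Two given members of $\mathcal F$ agree on all of them with probability at most

$$(1-\sigma2^{-K-1})^T\le e^{-2(K+1)^3}.$$

There are fewer than $2^{2(K+1)^3}$ pairs of members, so some choice of $T$ transitions separates all pairs. By (4.2), $|\mathcal F|\le(2T^{K+1})^K$, that is,

$$\log|\mathcal F|\le K^2\log T+K(1+\log T).$$

Since $\log T\le K-\log\sigma+3\log K+6$, the last term is at most $8K^2$, and (4.3) follows. □

**THEOREM 4.1.** *Let $\mathcal M$ be a $2^s$-divergent class of at least $2^p$ machines, where $p\ge1$ and $s\ge0$ are real, and let $\kappa=\kappa(p,s)$. Then all but a fraction $2^{-\kappa^2}$ of its members satisfy $K(M)>\kappa-3\log\kappa-16$.*

PROOF. Let $K=\lfloor\kappa-3\log\kappa-16\rfloor$. Every member has at least $2^s$ states, so we may assume that $K\ge\max\{s,2\}$.

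Suppose that $K(M)\le K$. Adding idle cells if necessary, take a $K$-cell net $\mathcal N$ that implements $M$. Take $\mathcal N^*\in\mathcal F$ that differs from $\mathcal N$ on fewer than $\sigma=2^s$ transitions.

For each transition on which they differ, run $\mathcal N$ from that transition, with the input bit held fixed, until it next reaches a ready pattern. If it does reach one, and that pattern represents a state of $M$, put the state in $B$. A pattern represents at most one state, so $|B|<\sigma$. Let $x$ be a pattern of $\mathcal N$ that represents $q(M,B)$.

Consider a word that avoids $B$ from $q(M,B)$, and run $\mathcal N$ on it from $x$. Each transition used leads to a ready pattern that represents a state outside $B$. Hence $\mathcal N$ and $\mathcal N^*$ agree on every transition used. It follows that $\mathcal N^*$, started in $x$, produces the outputs of $M$ on this word.

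By Definition 3.2, different machines therefore give different pairs $(\mathcal N^*,x)$. The logarithm of the number of such pairs is at most

$$K^2(K-s+3\log K+15)\le\kappa^2(\kappa-s-1)=p-\kappa^2.\qquad\square$$

Theorem 1.2 follows from Theorem 4.1 and Lemma 3.1. The lower bounds in Theorems 1.5 and 1.6 follow in the same way from Lemmas 3.2 and 3.3, with (2.2) absorbing the losses in $p$ and $s$. Their upper bounds follow by applying Theorem 1.1 to the programs of Section 3. For $d=3$ we have $p=n^3/6+O(n)$, which gives (1.9).

We shall use the following fact twice.

**FACT 4.1.** *Integer determinants, and sums, products, and rounded quotients of integers, have logspace-uniform circuits of polynomial size and depth $O(\log^2n)$, where $n$ is the length of the input (see Cook [7]). Consequently any bit of a fixed composition of these operations can be computed from a read-only input in space $O(\log^2n)$ (Borodin [5]).*

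PROOF OF THEOREM 1.4. The first inequality follows from (1.4). For the second, we describe a program $\Pi_0$ that simulates an arbitrary $K$-cell net.

We use the classical description of a threshold function by a vertex of a polyhedron (see Muroga [14]). Fix a cell. For $x\in\{0,1\}^{K+1}$, let $\epsilon(x)=1$ if the cell fires on $x$, and $\epsilon(x)=-1$ otherwise. The polyhedron

$$\{\omega\in\mathbf R^{K+2}:\ \epsilon(x)\,\omega\cdot(1,x)\ge1\text{ for all }x\}$$

is nonempty and contains no line, so it has a vertex. The vertex is the unique solution of $K+2$ equations $\omega\cdot(1,x)=\epsilon(x)$, which can be recorded in $(K+2)^2$ bits.

By Cramer's rule and Fact 4.1, a program can evaluate the cell from this record with $O(\log^2K)$ scratch space. It keeps the old and the new pattern in its store. Thus $p=K(K+2)^2$ and $s=2K$ suffice. This gives $\kappa=\gamma K+O(1)$, where $\gamma^2(\gamma-2)=1$, and $\gamma<2.21$. □

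## 5. *Constructing Nets That Read Their Own Weights*

We can afford very few cells for control, so nearly every cell must do two jobs. It must hold a bit of the store, and on request it must evaluate a threshold function of the other cells. We arrange this first.

A *probing machine* is like a program, but it has $z$ scratch squares, store bits $x_1,\ldots,x_N$, and no table. Instead it has affine forms $\Lambda_1,\ldots,\Lambda_N$ with integer coefficients. The variables of $\Lambda_j$ are the bits $x_i$ with $i\ne j$, and some designated *control bits* on the scratch tape. The machine has an instruction that asks, for an address $j$, whether $\Lambda_j\ge0$.

**LEMMA 5.1.** *A probing machine can be simulated by a net with $N+O(z+\log N)$ cells, with slowdown polynomial in $N+z$.*

PROOF. The finite control, the scratch tape, and the head position (in unary) occupy $O(z)$ register cells. Their next values are computed by a circuit of constant depth with $O(z)$ AND, OR, and NOT gates, each of which is a cell. A ring of constantly many cells supplies a clock pulse.

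A register cell with value $x$ fires if $x+\mathit{on}-\mathit{off}\ge1$. The gates $\mathit{on}$ and $\mathit{off}$ fire only in response to a pulse, and they indicate the new value. Thus all registers change simultaneously, and the gates have time to settle between changes. The output cell is a register, and the ready cell fires once for each emitted bit. We call this part of the net the controller.

Each store bit is one further cell. Write addresses with $\lambda=\lceil\log(N+1)\rceil$ bits, and let $\delta(j,k)$ be the Hamming distance between addresses $j$ and $k$. Choose $W$ larger than every possible value of $|\Lambda_j|$. Store cell $j$ fires if

$$\Lambda_j+W\big((2\lambda+1)x_j+Z_j\big)\ge0, \tag{5.1}$$

where $Z_j$ is supplied by the controller in one of four modes.

| Mode | $Z_j$ | Effect |
|---|---|---|
| idle | $-1$ | none |
| set $k$ | $1-2\delta(j,k)$ | $x_k$ becomes $1$ |
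| clear $k$ | $2\delta(j,k)-2\lambda-2$ | $x_k$ becomes $0$ |
| test $k$ | $-2\delta(j,k)$ | if $x_k=0$, it becomes $1$ exactly when $\Lambda_k\ge0$ |

The effects on $x_k$ follow from $\delta(k,k)=0$. For $j\ne k$ we have $1\le\delta(j,k)\le\lambda$. The multiplier of $W$ in (5.1) is then at least $1$ if $x_j=1$, and at most $-1$ if $x_j=0$, so $x_j$ is unchanged. Staying in a mode for several steps has the same effect as staying for one.

Each mode is given one register of its own and $2\lambda$ address registers, one for each value of each address bit. They are silent in the other modes. Then $Z_j$ is a linear function of these registers, so (5.1) is a threshold rule.

Finally, one cell compares $\sum_jx_j$ with a number on the scratch tape. With its help the controller can count the ones in the store. To read $x_k$, it counts, sets $k$, counts again, and clears $k$ if the count has changed. To learn whether $\Lambda_k\ge0$, it reads and saves $x_k$, clears $k$, tests $k$, reads the result, and restores $x_k$. □

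It remains to encode a table in the forms. Call a store cell *free* if it holds $0$ and may be overwritten temporarily. All the procedures below return the store to its original contents.

We give two methods. The first uses the free cells as a ruler. Extracting the digits of a weight is a familiar idea for analog nets (see Bartlett, Maiorov, and Meir [4]). Cancelling unknown memory contents by taking a difference is in the spirit of catalytic computation (Buhrman et al. [6]).

**LEMMA 5.2.** *Let $J\subseteq\{b+1,\ldots,N\}$, and let integers $0\le e_i<2^b$ be given for $i\in J$. There is a form in $x_1,\ldots,x_b$, the $x_i$ with $i\in J$, and $O(\log N)$ control bits with the following property. If cells $1,\ldots,a$ are free, where $a\le b$, a probing machine can compute any digit of an integer $\hat e_i$ with*

$$|\hat e_i-e_i|<2^{b-a}, \tag{5.2}$$

*in polynomial time and $O(\log N)$ scratch space. The integer $\hat e_i$ may depend on the contents of the store. For $a=b$ it equals $e_i$.*

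PROOF. Let $\nu$ be an integer held in the control bits, and take

$$\Lambda=2^b+\sum_{i\in J}e_ix_i-\sum_{k=1}^b2^{b-k}x_k-2^b\nu.$$

Put $\xi=2^a\nu+\sum_{k\le a}2^{a-k}x_k$. Then $\Lambda=t-2^{b-a}\xi$, where $0<t\le(N+1)2^b$ and $t$ does not depend on $\xi$. Binary search, carried out in the control bits and the free cells, finds $\xi=\lfloor t/2^{b-a}\rfloor$.

Let $\xi_0$ and $\xi_1$ be the results when $x_i$ is temporarily set to $0$ and to $1$. The two values of $t$ differ by $e_i$, so $\hat e_i=2^{b-a}(\xi_1-\xi_0)$ satisfies (5.2). We do not keep $\xi_0$ and $\xi_1$. We subtract digit by digit, and repeat the search whenever a digit is needed. □

PROOF OF (1.5). Take $b$ free cells and $n\ge s$ other cells, which hold the store of the program. Give each of these $n$ cells the form of Lemma 5.2, with $J$ consisting of the remaining $n-1$ of them. This makes $n(n-1)b$ arbitrary bits readable.

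That is at least $p$ bits for $n=\lceil\kappa\rceil+1$ and $b=\lceil\kappa-s\rceil$. When $s\ge1$, it is also at least $p$ bits for $n=s+1$ and $b=\lceil p/s^2\rceil$. Lemma 5.1, applied to the better choice, gives (1.5). □

The weights of the ruler carry no information. If a constant fraction of the cells is free, this wastes a constant fraction of the net. In the second method every weight between two store cells carries data, so the measuring instrument is itself unknown. We search for the settings of the free cells at which the weighted sum lies just above a multiple of a modulus. Each such setting gives an approximate linear equation for the weights, and we solve these equations by least squares. The difficulty is to make the system well conditioned for every table and every content of the occupied cells.

**LEMMA 5.3.** *Let $N$ be even and let $g=\lceil\log(32N^7)\rceil$. Let $H$ be an arithmetic progression of $L\ge1$ integers in $[g+7,N]$, with difference at least $2$. There is a probing machine with $N+4$ store cells and $O(L+\log^2N)$ scratch space, whose finite control is independent of these parameters, with the following property. For every bit string $D$, its forms can be chosen so that, whenever $h\in H$ and cells $1,\ldots,h$ are free, it can find any of the first*

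$$N(N-1)(h-g-4-2L) \tag{5.3}$$

*bits of $D$. This takes at most $2^{h+O(\log^2N)}$ steps, whatever the other cells hold.*

PROOF. Put

$$Q=2^N,\qquad\mu=2^g,\qquad\Delta_h=\mu\,2^{N-h+1},\qquad k_h=h-g-6.$$

*Step 1: The layout.* For each ordered pair $i\ne j$ in $\{1,\ldots,N\}$ we form a number $d_{i,j}$ with $N$ binary digits, numbered from the most significant. For each $h\in H$, digits $k_h+1$ and $k_h+2$ are the guard digits $0$ and $1$. The other places are filled with the bits of $D$, padded with zeros if necessary, in order of digit position and then of the pair $(i,j)$.

At most $2(L-1)$ of the first $k_h$ positions are guard positions. It therefore suffices to recover the first $k_h$ digits of a given $d_{i,j}$.

*Step 2: A mask.* The weights will be

$$u_{i,j}=(d_{i,j}+r_i)\bmod Q, \tag{5.4}$$

for suitable $r_1,\ldots,r_N\in\{0,\ldots,Q-1\}$.

For a triple $(i,j,h)$, let $A$ consist of $i$ and the first $h-2$ elements of $\{1,\ldots,h\}\setminus\{i,j\}$. For $y\in\{0,1\}^A$, let $\chi(y)\in\{-1,1\}^h$ be the column vector whose entries are $1$ followed by the numbers $2y_k-1$, $k\in A$. For a residue $t$ modulo $Q$, define

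$$Y(t)=\Big\{y:\ \Big(t+\sum_{k\in A}u_{k,j}y_k\Big)\bmod Q<\Delta_h\Big\},\qquad G(t)=\sum_{y\in Y(t)}\chi(y)\chi(y)^{\mathsf T}. \tag{5.5}$$

Call $t$ *good* for the triple if every entry of $G(t)-\mu\,\mathrm{Id}$ has absolute value at most $\mu/(4N)$.

Choose $r_1,\ldots,r_N$ and $t$ independently and uniformly. For fixed $j$, the $u_{k,j}$ are then independent and uniform. For $y\ne y'$, the difference of the two sums in (5.5) contains some $u_{k,j}$ with coefficient $\pm1$, so it is uniform modulo $Q$. Because of $t$, the first sum is uniform and independent of this difference. Thus the events $y\in Y(t)$ are pairwise independent, and each has probability $\Delta_h/Q=\mu/2^{h-1}$.

The sum of $\chi(y)\chi(y)^{\mathsf T}$ over all $y$ is $2^{h-1}\,\mathrm{Id}$. Hence $G(t)$ has expectation $\mu\,\mathrm{Id}$, and each entry has variance at most $\mu$. By Chebyshev's inequality, a given entry deviates from its mean by more than $\mu/(4N)$ with probability at most $16N^2/\mu$. There are at most $N^2$ entries and $N^3$ triples, and $16N^7/\mu\le\frac12$.

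We can therefore fix the $r_i$ so that the set $E$ of residues that fail to be good for some triple has density at most $\frac12$.

The mask has only $N^2$ bits, so we can afford to store it by the first method. Split each $r_i$ into a high and a low half of $b=N/2$ digits. These $2N$ numbers fit into four forms of Lemma 5.2, with $J=\{b+1,\ldots,N\}$. We assign these forms to the four extra store cells, whose own bits occur in no form. If $h\ge N/2$, both halves can be read exactly. If $h<N/2$, we apply (5.2) to the high half with $a=h$, and ignore the low half. In either case we can compute any digit of an integer $\hat r_i$ with

$$|\hat r_i-r_i|\le2^{N-h+1}\le\Delta_h/2. \tag{5.6}$$

*Step 3: Shifts.* The occupied cells contribute a residue $t$ that we do not control, and it may lie in $E$. We move it out of $E$ by the squaring argument of Erdős and Rényi [9].

If a set $E'$ of residues has density $\eta$, then $E'\cap(E'-v)$ has density $\eta^2$ on average over $v$. Starting from $E_0=E$, we can thus choose residues $v_1,v_2,\ldots$ so that

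$$E_k=E_{k-1}\cap(E_{k-1}-v_k)$$

has density at most $2^{-2^k}$. For $\ell=\lceil\log(N+1)\rceil$ this density is less than $1/Q$, so $E_\ell$ is empty. This says that for every $t$ there is a $c\in\{0,1\}^\ell$ with $t+\sum_kc_kv_k\notin E$.

*Step 4: The measurements.* The control bits hold $c$, an integer $0\le\nu\le2N$, and a bit $\epsilon_h$ for each $h\in H$. Regard the $v_k$ as integers in $[0,Q)$. For $j\le N$, put

$$S_j=\sum_{i\le N,\ i\ne j}u_{i,j}x_i+\sum_{k=1}^{\ell}v_kc_k,\qquad\Lambda_j=S_j-Q\nu-\sum_{h\in H}\Delta_h\epsilon_h. \tag{5.7}$$

When all $\epsilon_h$ are zero, the largest $\nu$ with $\Lambda_j\ge0$ is $\lfloor S_j/Q\rfloor$. With this $\nu$ and a single $\epsilon_h=1$, one more probe tells whether $S_j\bmod Q<\Delta_h$.

Suppose that we want digits of $d_{i,j}$ and that cells $1,\ldots,h$ are free. After saving $x_i$ on the scratch tape, we may overwrite all cells of $A$. Fix $c$. When these cells hold $y$, the sum $S_j$ has the value

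$$S(y)=t+\sum_{k\in A}u_{k,j}y_k,$$

where the integer $t$ depends only on $c$ and on the cells outside $A$.

Using the cells of $A$ as a binary counter, we run through all $y$. For each one we learn whether $y\in Y(t)$, and we learn $\nu(y)=\lfloor S(y)/Q\rfloor$. One such sweep computes any desired entry of $G=G(t)$, or of the vector

$$V=\sum_{y\in Y(t)}\nu(y)\chi(y).$$

We abandon the sweep if more than $2\mu$ members of $Y(t)$ are found, since $t$ is then not good. A sweep thus needs only $O(\log N)$ scratch space, besides the control bits, and it takes $2^hN^{O(1)}$ steps.

In particular, we can test whether $t$ is good for $(i,j,h)$. We try the values of $c$ in turn and keep the first that passes. By Step 3, there is one.

*Step 5: Solving for the weight.* Write $S(y)=\beta\cdot\chi(y)$. The coordinate of $\beta$ that belongs to $k\in A$ is $\beta_k=u_{k,j}/2$. For $y\in Y(t)$ we have $S(y)=Q\nu(y)+\rho(y)$ with $0\le\rho(y)<\Delta_h$. Multiplying by $\chi(y)$ and summing gives

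$$G\beta=QV+\sum_{y\in Y(t)}\rho(y)\chi(y). \tag{5.8}$$

Since $t$ is good, each row of $G-\mu\,\mathrm{Id}$ has absolute sum at most $\mu/4$. Hence $G$ is invertible, and $G^{-1}$ has operator norm at most $4/(3\mu)$ for the maximum norm. Also $|Y(t)|\le5\mu/4$, because $|Y(t)|$ is a diagonal entry of $G$. So (5.8) gives

$$\|\beta-QG^{-1}V\|_\infty\le\tfrac53\Delta_h. \tag{5.9}$$

Put $\hat d=2Q(G^{-1}V)_i-\hat r_i$. By (5.4), (5.6), and (5.9), $\hat d$ differs from $d_{i,j}$ or from $d_{i,j}-Q$ by less than

$$4\Delta_h<\tfrac14\,2^{N-k_h}.$$

The guard digits place the fractional part of $d_{i,j}/2^{N-k_h}$ in $[\frac14,\frac12)$. Therefore the first $k_h$ digits of $d_{i,j}$ form the number

$$\big\lfloor\hat d/2^{N-k_h}\big\rfloor\bmod2^{k_h}. \tag{5.10}$$

By Cramer's rule and Fact 4.1, any digit of (5.10) can be computed from $G$, $V$, and $\hat r_i$ in space $O(\log^2N)$, and hence in $2^{O(\log^2N)}$ steps. We never write down $G$, $V$, or $\hat r_i$. Whenever one of their bits is needed, we obtain it by Step 4 or Step 2. The store is restored after each such request, so all the answers are consistent. This gives the stated space and time. □

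PROOF OF (1.4). Let $K=\lceil\kappa\rceil$, and choose an even $N=K+O(\log K)$ with $N\ge K+g+7$. Keep the store of the program in cells $N-s+1,\ldots,N$, and apply Lemma 5.3 with $H=\{N-s\}$. The number of readable bits is

$$N(N-1)(N-s-g-6)\ge K^2(K-s)\ge p.$$

Replace each access to the table by the procedure of the lemma. The result is a probing machine with $O(\log^2\kappa)$ scratch space. Lemma 5.1 turns it into a net of the required size and speed. This completes the proof of Theorem 1.1. □

PROOF OF THEOREM 1.3. Choose an even $N=K+O(\sqrt K)$ with $N\ge K+3\sqrt N+g+8$. Let $H$ consist of the multiples of $\lceil\sqrt N\rceil$ in $[g+7,N]$, so that $L\le\sqrt N$. Keep the $k$th bit of the store in cell $N+1-k$.

When the store has length $s$, the first $N-s$ cells are free. Some $h\in H$ satisfies $N-s-\sqrt N\le h\le N-s$, and for this $h$ the number (5.3) is at least $K^2(K-s)$. So every permitted access to the table can be carried out. The scratch space is $O(\sqrt K)$, and Lemma 5.1 completes the proof. □

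## 6. *Conclusion*

When time is not restricted, the size of a neural net is governed by two quantities: how much the automaton must remember, and how long a description it needs in order to run in that much space. The two classical bounds (1.1) are the extreme cases of one law, (1.2). Each further bit held in the firing pattern costs every connection one binary digit of usable precision.

Many structured automata therefore come very close to the ideal of $\log m$ cells. For example, Gaussian elimination expresses a linear map of $GF(2)^n$ as $O(n^2)$ elementary operations that work in place. By (1.5), every linear sequential machine with $2^n$ states has a net with $n+O(\log^2n)$ cells and polynomial time per letter. The same holds for shift registers with quadratic feedback. With cubic feedback, almost all registers need about thirteen percent more cells, however long the net is allowed to run.

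Three questions remain. The first is whether (1.2) can be attained with polynomial slowdown when a constant fraction of the cells is free. Our method solves subset-sum problems by exhaustive search, and we do not know whether this can be avoided. The second is whether the error $O(\log^2K)$ can be lowered to $O(\log K)$ for programs with logarithmic scratch space. The third is whether some natural measure of programs determines $K(M)$ within a factor $1+o(1)$ for every machine, in place of the factor $2.21$ in Theorem 1.4.
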